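# Flatness Regularization in Tree Tensor Networks: Exact Inductive Bias and Exponential Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deep matrix factorization, minimizing the trace of the Hessian over zero-loss solutions acts like nuclear norm minimization at every depth. We determine what happens when the layers also multiply features, in tree tensor networks. Under a restricted isometry condition, the induced regularizer of every tree is, up to the isometry error, a power of the product of the nuclear norms of the unfoldings along its edges. For binary trees with $K$ inputs of dimension $d$, Gaussian measurements and a well-conditioned target, we find the sample complexity up to absolute constants. It is the larger of $d^{K-2}$ and the geometric mean of the matrix recovery thresholds of the edges, and above it recovery is exact. For nonlinear regression on Gaussian inputs, the exponent of $d$ is instead set by the most balanced edge and is at least $K/2$. In both settings, weight decay on the same network learns a rank-one target from a number of samples linear in $d$.

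## 1 Introduction

Label noise SGD and variants of sharpness-aware minimization drift along the zero-loss set toward a smaller trace of the Hessian (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022; Wen et al., 2022). This can explain generalization only if flat solutions generalize. Ding et al. (2022) proved that they do for two-layer matrix factorization. Gatmiry et al. (2023) treated deep linear networks and found that, at every depth, flatness approximately penalizes a power of the nuclear norm. They left open what happens beyond the restricted isometry property (RIP) and in nonlinear networks.

Depth adds no expressive power to a linear network, so these results do not say whether flatness can exploit a hierarchy of features. We settle this question for tree tensor networks, which contain deep matrix factorization and are a standard model of compositional networks.

**Tree Tensor Networks.** Fix $d\ge2$ and a tree with $N\ge2$ nodes and $K$ leaves. Each node $v$ holds a tensor $W_v$ with one index of size $m_e$ for each incident edge $e$. Each leaf also has an input index of size $d$. Summing over all edge indices gives the *end-to-end tensor* $E(\mathbf W)\in(\mathbb R^d)^{\otimes K}$. A path gives deep matrix factorization, a star gives the Tucker factorization, and inner nodes of degree three give the hierarchical Tucker factorization.

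Deleting an edge $e$ splits the leaves into groups of sizes $k_e\le K/2$ and $K-k_e$. Put $D_e=d^{K-k_e}$, and write $T_e$ for the corresponding $d^{k_e}\times D_e$ unfolding of a tensor $T$. As in Gatmiry et al. (2023), the widths are large enough to express every tensor: $m_e\ge d^{k_e}$.

We observe $b_i=\langle A_i,T^*\rangle$ for a fixed $T^*\neq0$ and use the loss
$$\mathcal L(\mathbf W)=\frac1n\sum_{i=1}^n\big(\langle A_i,E(\mathbf W)\rangle-b_i\big)^2 .$$
We study two models for the independent measurements $A_i$.

- *Gaussian measurements:* the entries of $A_i$ are i.i.d. $\mathcal N(0,1)$.
- *Product inputs:* $A_i=x_i^1\otimes\cdots\otimes x_i^K$, with independent $x_i^k\sim\mathcal N(0,I_d)$. This is regression with a deep nonlinear network, in which each inner node applies a trained multilinear map to the outputs of its children.

In both models the population loss of $T$ is $\|T-T^*\|_F^2$.

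**Flattest Interpolating Solutions.** Define the sharpness
$$S(\mathbf W)=\frac1n\sum_{i=1}^n\big\|\nabla_{\mathbf W}\langle A_i,E(\mathbf W)\rangle\big\|^2 .$$
At zero loss it equals $\frac12\operatorname{tr}\nabla^2\mathcal L(\mathbf W)$. Let $S_{\min}$ be its infimum over interpolating networks. An interpolating network is *$\beta$-flat* if $S(\mathbf W)\le\beta S_{\min}$, where $\beta\geq1$.

Flatness regularization *succeeds* at sample size $n$ if, with probability at least $0.9$, every sequence of interpolating networks with $S\to S_{\min}$ eventually satisfies $\|E(\mathbf W)-T^*\|_F\le\frac12\|T^*\|_F$. Its *sample complexity* is the least sample size from which it always succeeds.

### 1.1 Main Results

**Definition 1 (Induced Regularizer).** $F(T)=\inf\{S(\mathbf W):E(\mathbf W)=T\}$.

Our first result computes $F$ for every tree. Its hypothesis, the tree RIP (Definition 2), is implied on a path by the rank-one RIP of Gatmiry et al. (2023).

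**Theorem 1 (Induced regularizer under RIP).** *Under the $\delta$-tree RIP, every tensor $T$ satisfies*
$$(1-\delta)\,N d^{K/N}\prod_e\|T_e\|_*^{2/N}\;\le\;F(T)\;\le\;(1+\delta)\,N d^{K/N}\prod_e\|T_e\|_*^{2/N}.$$

On a path all unfoldings coincide, and we recover the formula of Gatmiry et al. On other trees the edges give different unfoldings, and the product is in general not convex.

Let $r_e=\operatorname{rank}T^*_e$. Let $\kappa$ be the largest ratio of two nonzero singular values of the same unfolding $T^*_e$. Nuclear norm minimization on the single unfolding $e$ needs about $r_eD_e$ Gaussian measurements. The quantity that governs flatness is the geometric mean
$$n_*=\Big(\prod_e r_eD_e\Big)^{1/(N-1)} .$$
Call a tree *branching* if every leaf is adjacent to a node of degree at least three. Call it *binary* if, in addition, all degrees are at most three. Nodes of degree two are allowed and act as extra linear layers.

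**Theorem 2 (Recovery threshold for Gaussian measurements).** *There are absolute constants $c,C>0$ such that the following hold for every branching tree.*

1. *Suppose the tree is binary and $n\le d^{K-2}/4$. Almost surely, for every label vector $b\in\mathbb R^n$, there is an affine space of dimension at least $d^K/4$ consisting of interpolating tensors with $F(T)=0$.*

2. *Suppose $n\ge Cd^{K-2}$. With probability at least $1-e^{-cn}$, every $\beta$-flat network satisfies*
$$\|E(\mathbf W)-T^*\|_F\ge\Big(1-4\beta\kappa\sqrt{n/n_*}\Big)\|T^*\|_F .$$

3. *Suppose $n\ge C\max\{d^{K-2},\kappa^2n_*\}$. With probability at least $1-e^{-cn}$, $T^*$ is the unique interpolating minimizer of $F$, and every $\beta$-flat network satisfies*
$$\|E(\mathbf W)-T^*\|_F\le64(\beta-1)\sqrt{n_*/n}\;\|T^*\|_F .$$

In the first regime, even random labels can be fitted with arbitrarily small sharpness. In the second, if $n\ll n_*/\kappa^2$, *all* nearly flattest solutions are essentially no better than the zero predictor. In the third, recovery is exact.

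For a binary tree and $\kappa=O(1)$, the sample complexity is therefore
$$\Theta\big(\max\{d^{K-2},\,n_*\}\big).$$
For the lower bound, apply part 2 with $\beta=2$ and $n=\lfloor n_*/(300\kappa^2)\rfloor$ if this is at least $Cd^{K-2}$, and apply part 1 otherwise. Since $d^K$ measurements determine any tensor, flatness saves a factor of at most $O(d^2)$, however simple the target is.

Nonlinear regression has a different threshold. Let $D_0=\min_eD_e$, so that $D_0\ge d^{K/2}$.

**Theorem 3 (Threshold for nonlinear regression).** *Consider product inputs and any tree with $K\ge3$.*

1. *If $n\le D_0/(2K)$, there is a subspace $\mathcal H$ of dimension at least $d^K/2$ such that $\langle A_i,H\rangle=0$ and $F(T+H)=F(T)$ for all $i$, all $T$ and all $H\in\mathcal H$.*

2. *There is a constant $C$, depending only on the tree, such that if $n\ge CD_0\log d$, then with probability at least $0.9$ every $\beta$-flat network satisfies*
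$$\|E(\mathbf W)-T^*\|_F^2\le C\beta^N\Big(\prod_er_e\Big)\frac{D_0\log d}{n}\,\|T^*\|_F^2 .$$

For a fixed tree and fixed ranks, the sample complexity is thus $D_0$ up to a factor $O(\log d)$. Part 2 is a generalization bound for a deep nonlinear network that involves neither widths nor weight norms.

These exponential costs come from the regularizer, since weight decay avoids them on the same network. Let $\omega(T)=\min\{\prod_v\|W_v\|_F:E(\mathbf W)=T\}$. For a rank-one tensor, $\omega(T)=\|T\|_F$.

**Theorem 4 (Upper bound for weight decay).** *Let $K\ge3$, and let $\hat{\mathbf W}$ minimize $\sum_v\|W_v\|_F^2$ among interpolating networks.*

1. *For $n\ge25$ Gaussian measurements, with probability at least $1-e^{-n/8}$,*
$$\|E(\hat{\mathbf W})-T^*\|_F^2\le C\,\frac{Kd\log K}{n}\,\omega(T^*)^2,$$
*where $C$ is an absolute constant.*

2. *For product inputs and any $\epsilon>0$, if $n\ge C(K,\epsilon)\,d$, then $\|E(\hat{\mathbf W})-T^*\|_F\le\epsilon\,\omega(T^*)$ with probability at least $0.9$.*

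| Regularizer and tree | Gaussian measurements | Product inputs |
|---|---|---|
| Flatness, Tucker | $\Theta(d^{K-1})$ | $\tilde\Theta(d^{K-1})$ |
| Flatness, binary, $K=4$, $\ell$ nodes of degree two | $\Theta(d^{2+4/(\ell+5)})$ | $\tilde\Theta(d^2)$ |
| Flatness, binary caterpillar, $K\ge11$ | $\Theta(d^{K-2})$ | $\tilde\Theta(d^{\lceil K/2\rceil})$ |
| Weight decay, any tree with $K\geq 3$ | $O(Kd\log K)$ | $O(d)$ |

*Table 1: Sample complexity for a rank-one target and large $d$. The inner nodes of the caterpillar form a path and all have degree three. In the last column the tree is fixed and $\tilde\Theta$ hides a factor $\log d$.*

The second row shows a benefit of depth. Each added linear layer strictly lowers the exponent, because it repeats the cheapest cut in the geometric mean.

## 2 Related Work

**Provable Generalization from Flatness.** Ding et al. (2022) identify the two-layer induced regularizer with a weighted nuclear norm and deduce exact recovery. Gatmiry et al. (2023) prove approximate recovery for paths of any length. The lower bound in Theorem 1 extends their AM–GM argument. Our recovery proof applies the two-layer identity of Ding et al. to one edge at a time. Wu and Su (2023), Wen et al. (2023) and Vardhan et al. (2026) give guarantees for two-layer nonlinear networks.

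**Limitations of Flatness.** Dinh et al. (2017) show that good solutions can be arbitrarily sharp. Wen et al. (2023) construct ReLU networks with biases in which some flattest solutions memorize and others generalize. Qiao and Wang (2025) obtain arbitrarily flat overfitting solutions from the saturation of the logistic loss. Theorem 2 concerns the squared loss, includes a regime in which all flattest solutions fail, and locates the sample size at which failure ends.

**Tensor Networks as Models of Depth.** The hierarchical Tucker format is due to Hackbusch and Kühn (2009). Cohen et al. (2016) relate a version with diagonal cores to convolutional networks, and Razin et al. (2022) study the implicit bias of gradient descent in that model. Michel and Nouy (2020) give complexity estimates for tree tensor networks, and Furman et al. (2026) study their loss landscape. Lemma 3 below is close in spirit to the canonical form of Shi et al. (2006), which displays the singular values of all edges at once.

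**Convex Tensor Recovery.** The sum of the nuclear norms of the Tucker unfoldings needs about $rd^{K-1}$ measurements (Tomioka et al., 2011; Mu et al., 2014). Mu et al. improve on this by using a balanced unfolding. Flatness induces a product of norms, so its global minimizers cannot be found from a descent cone alone.

## 3 Preliminaries

**Notation.** We write $u\sim v$ for adjacent nodes and $\|\cdot\|_2$ for the spectral norm. The space of tensors orthogonal to all $A_i$ is $\ker\mathcal A$. The *branches* of a node are the components left after deleting it.

Fix a root $o$ whose branches each contain at most $K/2$ leaves. One is found by repeatedly stepping into a branch with more than $K/2$ leaves. The *lower side* of an edge $e$ is the side not containing $o$. It has $k_e$ leaves and indexes the rows of $T_e$.

**Lemma 1** (see Recht et al., 2010). *For every matrix $M$, $\|M\|_*=\min_{XY^\top=M}\|X\|_F\|Y\|_F$. If $M$ has rank $r$, then for every $H$,*
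$$\|M+H\|_*\ge\|M\|_*+\|H\|_*-2\sqrt{2r}\,\|H\|_F .$$

*Proof.* The first claim is standard. For the second, obtain $H_\perp$ by projecting $H$ off the column and row spaces of $M$, and put $H_0=H-H_\perp$. Then $\|M+H_\perp\|_*=\|M\|_*+\|H_\perp\|_*$. Also $\operatorname{rank}H_0\le2r$ and $\|H_0\|_F\le\|H\|_F$, so $\|H_0\|_*\le\sqrt{2r}\|H\|_F$. Apply the triangle inequality twice. ∎

The next lemma is proved in Appendix A.

**Lemma 2.** *Let $|\cdot|\ge\|\cdot\|_F$ be a norm on tensors. Let $w\ge1$ be an upper bound on $\mathbb E\sup_{|Z|\le1}\langle G,Z\rangle$, where $G$ is standard Gaussian. For $n\ge25$ Gaussian measurements, with probability at least $1-e^{-n/8}$,*
$$|H+sT^*|\ge\frac{\sqrt n}{8w}\,\|H\|_F\qquad\text{for all }H\in\ker\mathcal A,\ s\in\mathbb R .$$

## 4 Exact Formulation of the Induced Regularizer

This section makes no assumption on the measurements. We show that $F$ can be computed by factorizing each unfolding separately, with no compatibility condition between edges.

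For an edge $e=\{u,v\}$, contract all nodes on the side of $u$. This gives a matrix $X_{u\to v}$ with $m_e$ columns, whose rows are indexed by the inputs on that side. If $u$ is the lower endpoint, write $X_e=X_{u\to v}$ and $Y_e=X_{v\to u}$. For $T=E(\mathbf W)$ we then have
$$T_e=X_eY_e^\top,\qquad T=\Big(\bigotimes_{u\sim v}X_{u\to v}\Big)W_v .$$
Each Kronecker factor acts on the indices of its own branch. *At a leaf, such products always include an extra factor $I_d$ for the input index.*

The gradient of $\langle A_i,T\rangle$ in $W_v$ is $(\bigotimes_{u\sim v}X_{u\to v})^\top A_i$. With $\Sigma=\frac1n\sum_i\operatorname{vec}(A_i)\operatorname{vec}(A_i)^\top$, it follows that
$$S(\mathbf W)=\sum_v\tau_v,\qquad\tau_v=\Big\langle\Sigma,\ \bigotimes_{u\sim v}X_{u\to v}X_{u\to v}^\top\Big\rangle. \tag{1}$$

A *system* for $T$ is a choice of one factorization $T_e=X_eY_e^\top$ for each edge, with any number of columns. Formula (1) defines the numbers $\tau_v$ for any system, whether or not it comes from a network.

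We also need a family of explicit networks. Let $Q=(Q_e)$ be positive definite matrices of size $d^{k_e}$. For a non-root node $v$ with parent edge $e$, put $R_v=Q_e^{1/2}$. Define the network $\mathbf W(T,Q)$ by
$$W_v=\Big(\bigotimes_{u\text{ child of }v}R_u^{-1}\Big)R_v\quad(v\ne o),\qquad W_o=\Big(\bigotimes_{u\text{ child of }o}R_u^{-1}\Big)T,$$
padded with zeros to the widths $m_e$. Induction from the leaves gives $X_e=Q_e^{1/2}$ up to padding. Hence this network has end-to-end tensor $T$, and
$$X_eX_e^\top=Q_e,\qquad Y_eY_e^\top=T_e^\top Q_e^{-1}T_e. \tag{2}$$

**Lemma 3 (Decoupling of the edges).** *For every positive semidefinite $\Sigma$ and every $T$,*
$$F(T)=\inf_QS(\mathbf W(T,Q))=N\inf_{\text{systems for }T}\Big(\prod_v\tau_v\Big)^{1/N}.$$

*Proof.* Take a system $(X_e,Y_e)$ with values $\tau_v$, and set $Q_e=X_eX_e^\top+\eta I$ for $\eta>0$. Then
$$T_e^\top Q_e^{-1}T_e=Y_eX_e^\top(X_eX_e^\top+\eta I)^{-1}X_eY_e^\top\preceq Y_eY_e^\top .$$
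The expression for $\tau_v$ in (1) is continuous in each Kronecker factor and monotone in the semidefinite order. So for any $\epsilon>0$ and all small $\eta$, the network $\mathbf W(T,Q)$ has values at most $\tau_v+\epsilon$. Every network gives a system, which proves the first equality.

For the second equality, "$\ge$" is the AM–GM inequality. For "$\le$", multiply each tensor $W_v$ of the network just built by $t_v>0$, where
$$t_v^2=(\tau_v+\epsilon)\Big/\prod_u(\tau_u+\epsilon)^{1/N}.$$
Since $\prod_vt_v=1$, the end-to-end tensor is unchanged and the gradient in $W_v$ is divided by $t_v$. The resulting sharpness is at most $N\prod_u(\tau_u+\epsilon)^{1/N}$. Let $\epsilon\to0$. ∎

## 5 Results for Measurements with the Tree RIP

Section 5.1 introduces the tree RIP, and Section 5.2 proves Theorem 1. Sections 5.3 and 5.4 prove parts 3 and 2 of Theorem 2. By homogeneity, we assume $\|T^*\|_F=1$ in Sections 5 and 6. Then
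$$\|T_e^*\|_2\le\kappa/\sqrt{r_e},\qquad\sqrt{r_e}/\kappa\le\|T_e^*\|_*\le\sqrt{r_e}. \tag{3}$$

### 5.1 Preliminaries for the Tree RIP

**Definition 2 (Tree RIP).** The *$\delta$-tree RIP* holds if, for every node $v$ and all positive semidefinite matrices $P_u$ on its branches, the product $\Pi=\bigotimes_{u\sim v}P_u$ satisfies
$$(1-\delta)\operatorname{tr}\Pi\le\langle\Sigma,\Pi\rangle\le(1+\delta)\operatorname{tr}\Pi .$$

The population covariance $\Sigma=I$ satisfies this with $\delta=0$. The following lemma is proved in Appendix A.

**Lemma 4.** *For a branching tree and $n\ge Cd^{K-2}$ Gaussian measurements, the $\frac13$-tree RIP holds with probability at least $1-e^{-cn}$.*

### 5.2 The Induced Regularizer Is a Product of Nuclear Norms

*Proof of Theorem 1.* Each matrix $X_{u\to v}$ of a system appears in exactly one $\tau_v$, and each leaf contributes $\operatorname{tr}I_d=d$. By the tree RIP, $\prod_v\tau_v$ therefore lies between $(1-\delta)^N$ and $(1+\delta)^N$ times
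$$d^K\prod_e\|X_e\|_F^2\|Y_e\|_F^2 .$$
The factorizations in a system are chosen independently. By Lemma 1, the minimum of this expression is $d^K\prod_e\|T_e\|_*^2$. Lemma 3 completes the proof. ∎

### 5.3 Recovering the Ground Truth

Theorem 1 alone cannot give exact recovery, because it loses the factors $1\pm\delta$. Moreover, near the threshold some edges may have $n\ll r_eD_e$, so their nuclear norms favor a wrong tensor. We deal with both problems by turning a system for a competitor into a system for $T^*$, one edge at a time. A single step may increase the sharpness, but the steps together decrease it.

*Proof of Theorem 2, part 3.* Apply Lemma 2 to the norms $T\mapsto\|T_e\|_*$, with $w=2\sqrt{D_e}$. The edges define at most $2K$ distinct splits of the leaves, and $n\ge C2^{K-2}$. So with probability at least $1-e^{-cn}$, all these events hold together with the $\frac13$-tree RIP.

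Let $T=T^*+H$ interpolate, and let $\epsilon=\|H\|_F>0$. Taking $s=1$ and $s=0$ in Lemma 2 gives
$$\min\{\|T_e\|_*,\|H_e\|_*\}\ge2\sqrt{r_e}\,\lambda_e\epsilon,\qquad\lambda_e=\frac1{32}\sqrt{\frac n{r_eD_e}}. \tag{4}$$
In particular $T\ne0$.

Start from any system for $T$ and visit the edges in any order. At edge $e$ we replace the factorization of $T_e$ by one of $T^*_e$. At intermediate stages the $\tau_v$ are still defined by (1), and all matrices are nonzero.

Let $e=\{u,v\}$ with $u$ the lower endpoint. Only $\tau_u$ and $\tau_v$ involve $(X_e,Y_e)$, and
$$\tau_v=\langle\Phi,X_eX_e^\top\rangle,\qquad\tau_u=\langle\Psi,Y_eY_e^\top\rangle,$$
where the symmetric matrices $\Phi,\Psi$ depend only on the other edges. By the tree RIP, both are positive definite with condition number at most $2$.

Write $\widetilde M=\Phi^{1/2}M\Psi^{1/2}$. Lemma 1 gives $\tau_u\tau_v\ge\|\widetilde{T_e}\|_*^2$. It also gives a factorization of $T_e^*$ for which $\tau_u\tau_v=\|\widetilde{T^*_e}\|_*^2$. Switching to that factorization divides $\prod_v\tau_v$ by at least $\rho_e^2$, where
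$$\rho_e=\|\widetilde{T_e}\|_*\big/\|\widetilde{T_e^*}\|_* .$$

This ratio is unchanged when $\Phi$ and $\Psi$ are rescaled, so to bound it we may assume $I\preceq\Phi,\Psi\preceq2I$. Then $\|M\|\le\|\widetilde M\|\le2\|M\|$ in both the nuclear and the Frobenius norm. By (3), the denominator of $\rho_e$ lies in $[\sqrt{r_e}/\kappa,\,2\sqrt{r_e}]$. So (4) gives $\rho_e\ge\lambda_e\epsilon$. The second claim of Lemma 1 also gives
$$\rho_e\ge1+\frac{\|H_e\|_*-6\sqrt{r_e}\,\epsilon}{\|\widetilde{T_e^*}\|_*}\ge1+\lambda_e\epsilon-6\kappa\epsilon .$$
Thus $\rho_e\ge a+\lambda_e\epsilon$, where $a=\max\{0,1-6\kappa\epsilon\}$.

The geometric mean of the $\lambda_e$ is $\lambda=\frac1{32}\sqrt{n/n_*}$, which is at least $12\kappa$ when $C$ is large. Geometric means are superadditive on nonnegative vectors, so
$$\Big(\prod_e\rho_e\Big)^{1/(N-1)}\ge a+\lambda\epsilon\ge1+\frac{\lambda\epsilon}2 .$$

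After the last step we hold a system for $T^*$. The initial system was arbitrary and $2(N-1)/N\ge1$, so Lemma 3 yields
$$F(T)\ge\Big(1+\frac{1}{64}\sqrt{\frac n{n_*}}\;\|T-T^*\|_F\Big)F(T^*).$$
By Theorem 1, $F(T^*)>0$. Hence $T^*$ is the unique interpolating minimizer and $S_{\min}=F(T^*)$. The error bound follows from $F(E(\mathbf W))\le S(\mathbf W)\le\beta F(T^*)$. ∎

### 5.4 Failure of All Flattest Solutions

*Proof of Theorem 2, part 2.* Let $T^\circ$ be the projection of $T^*$ onto the span of the $A_i$. It interpolates the data. The span is a uniformly random subspace, so $\|T^\circ\|_F^2\le4n/d^K$ with probability at least $1-e^{-n/2}$ (Dasgupta and Gupta, 2003, Lemma 2.2; the bound is trivial if $4n\ge d^K$). On this event, for every edge,
$$\|T_e^\circ\|_*\le d^{k_e/2}\|T^\circ\|_F\le2\sqrt{n/D_e}.$$

Assume also the $\frac13$-tree RIP. Let $\mathbf W$ be $\beta$-flat and $T=E(\mathbf W)$, so that $F(T)\le\beta F(T^\circ)$. Theorem 1 and $N/2\le N-1$ give
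$$\prod_e\|T_e\|_*\le(2\beta)^{N/2}\prod_e\|T_e^\circ\|_*\le\prod_e4\beta\sqrt{n/D_e}.$$
By (3), every edge satisfies $|\langle T,T^*\rangle|\le\kappa\|T_e\|_*/\sqrt{r_e}$. Taking the geometric mean over the edges gives
$$|\langle T,T^*\rangle|\le4\beta\kappa\sqrt{n/n_*}.$$
Finally, $\|T-T^*\|_F\ge\langle T^*-T,T^*\rangle=1-\langle T,T^*\rangle$. ∎

**Remark (Population sharpness).** Suppose sharpness is computed with $\Sigma=I$, as unlimited unlabeled data would allow. Lemma 4 is then unnecessary, and both proofs work with $C\log K$ in place of $Cd^{K-2}$. For $\kappa=O(1)$ the threshold becomes $\Theta(n_*)$, and $n_*\ge d^{K/2}$. The exponential cost therefore remains even when the Hessian is estimated perfectly.

## 6 Results Beyond RIP

### 6.1 Arbitrarily Flat Interpolation of Arbitrary Labels

We construct tensors with systems along which one $\tau_v$ tends to zero while the others stay fixed. The weights diverge and cancel, as in border rank degenerations (de Silva and Lim, 2008).

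*Proof of Theorem 2, part 1.* A binary tree has two leaves, say $1$ and $2$, with a common neighbor $v$ of degree three. For $s,t\in[d]$, let $T^{st}\in\mathbb R^{d^{K-2}}$ be the slice of $T$ with first two indices $s,t$. Let $T_{(1)}$ and $T_{(2)}$ be the unfoldings at these two leaves. Let $E_{st}$ denote the $d\times d$ matrix units.

Let $\mathcal Z$ be the space of linear maps on $\mathbb R^{d\times d}$ of the form
$$Z(M)=M_{11}R+UM+MV,\qquad R,U,V\in\mathbb R^{d\times d}.$$
Its dimension is at most $3d^2$. Each $Z$ acts on tensors through their first two indices. Define a linear functional on $\mathcal Z$ by
$$\varphi(Z)=\langle Z(E_{12}),E_{12}\rangle+\langle Z(E_{21}),E_{21}\rangle-\langle Z(E_{22}),E_{22}\rangle=U_{11}+V_{11}.$$
Consider the following linear equations in $T$:
$$\langle Z(A_i),T\rangle=b_i\,\varphi(Z)\qquad\text{for all }Z\in\mathcal Z,\ i\in[n]. \tag{5}$$

*Step 1: the equations are solvable for every $b$.* By duality, it suffices that the map $(Z_1,\dots,Z_n)\mapsto\sum_iZ_i(A_i)$ is injective on $\mathcal Z^n$. Injectivity means that a Gram determinant, which is a polynomial in the $A_i$, is nonzero. So it holds almost surely once it holds in one example.

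Let $J$ be the cyclic shift matrix, which has zero diagonal. Set
$$M_1=J,\quad M_2=\operatorname{diag}(1,\dots,d)\,J,\quad M_3=\mathbf 1\mathbf 1^\top-E_{11},\quad M_4=E_{11}.$$
Suppose $Z\in\mathcal Z$ vanishes on all four. From $M_1$ we get $V=-J^{-1}UJ$. Hence, when $M_{11}=0$, the equation $Z(M)=0$ says that $U$ commutes with $MJ^{-1}$.

From $M_2$, the matrix $U$ is diagonal. Since $M_3J^{-1}$ has only one zero entry, $U$ is a multiple of the identity. Thus $UM+MV=0$ for all $M$. Finally, $M_4$ gives $R=0$, so $Z=0$.

Let $\mathbf e_j$ be the standard basis of $\mathbb R^{d^{K-2}}$. Since $4n\le d^{K-2}$, the tensors $A_i=\sum_{j=1}^4M_j\otimes \mathbf e_{4(i-1)+j}$ are well defined, and they are the required example. The solutions of (5) then form an affine space of dimension at least $d^K-3nd^2\ge d^K/4$.

*Step 2: every solution interpolates and has $F(T)=0$.* Taking $Z$ to be the identity gives $\langle A_i,T\rangle=b_i$. Varying $R$, $U$ and $V$ separately gives
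$$\langle A_i^{11},T^{st}\rangle=0\ \text{ for all }s,t,\qquad(A_i)_{(k)}T_{(k)}^\top=b_iE_{11}\ \text{ for }k=1,2. \tag{6}$$

Let $\Lambda=\operatorname{diag}(1,\theta,\dots,\theta)$ with $\theta>0$. Choose a system for $T$ as follows.

- For $k=1,2$, take $X_{k\to v}=\Lambda$ and $X_{v\to k}=T_{(k)}^\top\Lambda^{-1}$.
- For the third neighbor $u$ of $v$, take $X_{v\to u}=I_{d^2}$, and let the columns of $X_{u\to v}$ be the slices $T^{st}$.
- On all other edges, fix any factorization.

By (6), for $k=1,2$,
$$\tau_k=\frac1n\sum_i\|b_iE_{11}\Lambda^{-1}\|_F^2=\frac1n\sum_ib_i^2 .$$
At $v$ we have, as $\theta\to0$,
$$\tau_v=\frac1n\sum_i\sum_{s,t}\Lambda_{ss}^2\Lambda_{tt}^2\sum_{s',t'}\langle A_i^{st},T^{s't'}\rangle^2=O(\theta^2),$$
because the terms with $s=t=1$ vanish. The values at all other nodes do not depend on $\theta$. So the product of all values tends to zero, and Lemma 3 gives $F(T)=0$. ∎

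### 6.2 Nonlinear Regression

For product inputs, $(A_i)_e=p_{i,e}q_{i,e}^\top$, where $p_{i,e}$ and $q_{i,e}$ are the tensor products of the inputs on the lower and upper sides of $e$.

The contribution $\tau_v^{(i)}$ of sample $i$ to $n\tau_v$ factorizes. It has a factor $\|X_e^\top p_{i,e}\|^2$ for each child edge of $v$, a factor $\|Y_e^\top q_{i,e}\|^2$ for the parent edge, and a factor $\|x_i^k\|^2$ if $v$ is leaf $k$. Therefore
$$\prod_v\tau_v^{(i)}=\|A_i\|_F^2\prod_e\|X_e^\top p_{i,e}\|^2\,\|Y_e^\top q_{i,e}\|^2. \tag{7}$$

*Proof of Theorem 3, part 1.* Let $\mathcal H$ consist of the tensors $H$ with $H_eq_{i,e}=0$ for all $i$ and all edges $e$ at the root. There are at most $K$ such edges. Each imposes $nd^{k_e}\le nd^K/D_0$ linear conditions, so $\dim\mathcal H\ge d^K/2$.

For any other edge $e'$, the vector $H_{e'}q_{i,e'}$ is obtained by contracting one of these vectors $H_eq_{i,e}$ with further inputs. So it also vanishes, and so does $\langle A_i,H\rangle$.

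By (2), $S(\mathbf W(T,Q))$ depends on $T$ only through the vectors $T_eq_{i,e}$. It is therefore the same for $T$ and $T+H$. Take the infimum over $Q$ and use Lemma 3. ∎

For the upper bound we need two lemmas about product inputs, both proved in Appendix A. In the rest of this section, constants depend only on the tree.

**Lemma 5.** *Let $g_\theta(x)$ be a polynomial of degree at most $2K$ in $x=(x^1,\dots,x^K)$ and of degree at most $2K$ in $\theta\in\mathbb R^m$. If $n\ge C(m+1)$, then with probability at least $0.99$ the following holds for all $\theta$: at least $15n/16$ samples satisfy $|g_\theta(x_i)|\ge c\|g_\theta\|_{L^2}$. Here $c$ and $C$ depend only on $K$.*

**Lemma 6.** *Let $e_0$ be an edge with $D_{e_0}=D_0$. If $n\ge CD_0\log d$, then with probability at least $0.99$, every $H\in\ker\mathcal A$ satisfies*
$$\|H\|_F^2\le C\,\frac{D_0\log d}{n}\,\|H_{e_0}\|_*^2 .$$

*Proof of Theorem 3, part 2.* We first bound $S_{\min}$. Theorem 1 with $\Sigma=I$, together with (3), gives a fixed network for $T^*$ whose expected sharpness is at most $2N(d^K\prod_er_e)^{1/N}$. By Markov's inequality, with probability at least $0.99$,
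$$S_{\min}\le200N\Big(d^K\prod_er_e\Big)^{1/N}. \tag{8}$$

Next we show that sharpness controls the nuclear norm at $e_0$. Write $p_i,q_i$ for the vectors at $e_0$. Apply Lemma 5 to four families: the linear forms in $p_i$, the linear forms in $q_i$, the single polynomial $\langle A_i,T^*\rangle$, and the single polynomial $\|A_i\|_F^2$. Each family has at most $D_0$ parameters.

Let $\mathbf W$ interpolate, let $T=E(\mathbf W)$, and write $X=X_{e_0}$ and $Y=Y_{e_0}$. Call a column $z$ of $X$ *bad for $i$* if $|\langle z,p_i\rangle|<c\|z\|$. On average over $i$, the bad columns carry at most $1/16$ of $\|X\|_F^2$. So for all but $n/8$ samples they carry at most half, and then
$$\|X^\top p_i\|^2\ge c^2\|X\|_F^2/2 .$$
The same argument applies to $Y$ and $q_i$. Discarding at most $n/8$ further samples, we also have $|b_i|\ge c$ and $\|A_i\|_F^2\ge cd^K$. At least $5n/8$ samples remain.

On every edge, $\langle X_e^\top p_{i,e},Y_e^\top q_{i,e}\rangle=b_i$. So each factor of (7) with $e\ne e_0$ is at least $b_i^2$. For each remaining sample, Lemma 1 now gives
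$$\prod_v\tau_v^{(i)}\ge c'd^K\|X\|_F^2\|Y\|_F^2\ge c'd^K\|T_{e_0}\|_*^2 .$$
Apply AM–GM to each of these samples and sum. This yields $S(\mathbf W)\ge c''(d^K\|T_{e_0}\|_*^2)^{1/N}$.

If $\mathbf W$ is $\beta$-flat, (8) therefore gives $\|T_{e_0}\|_*^2\le C\beta^N\prod_er_e$. By (3), the same bound holds for $T-T^*$ with a larger $C$. Lemma 6 with $H=T-T^*$ finishes the proof. The six events used fail with total probability at most $0.06$. ∎

## 7 Conclusion and Future Directions

Under the tree RIP, the trace of the Hessian penalizes each cut of a network by a nuclear norm that ignores the structure within its two sides. In a deep linear network both sides have dimension $d$, so little is lost. In a hierarchy, one side of every cut has dimension at least $d^{K/2}$. Flatness then needs exponentially many samples for targets that weight decay learns from few.

Our results concern global and nearly global minimizers at fully expressive widths. They do not describe the trajectory of label noise SGD, which could generalize by staying away from the flattest solutions. Other open problems are the sharp dependence on the ranks in Theorem 3, and the induced regularizer of networks with cycles or shared weights.

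## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 2

We use Gordon's (1988) theorem. For a compact subset $\mathcal S$ of the unit sphere, with probability at least $1-e^{-t^2/2}$,
$$\min_{H\in\mathcal S}\Big(\sum_i\langle A_i,H\rangle^2\Big)^{1/2}\ge\sqrt{n-1}-\mathbb E\sup_{H\in\mathcal S}\langle G,H\rangle-t .$$

Normalize $\|T^*\|_F=1$ and put $R=\sqrt n/(8w)$. Let $\mathcal S$ be the set of tensors of unit Frobenius norm that can be written as $Z-sT^*$ with $|Z|\le R$. In such a representation $|s|\le1+R$. Hence
$$\mathbb E\sup_{H\in\mathcal S}\langle G,H\rangle\le Rw+1+R\le1+\sqrt n/4 .$$
With $t=\sqrt n/2$ and $n\ge25$, Gordon's lower bound is positive. So $\mathcal S$ does not meet $\ker\mathcal A$, and the claim follows by homogeneity. ∎

### A.2 Proof of Lemma 4

By multilinearity and the spectral theorem, it suffices to consider $P_u=z_uz_u^\top$ with unit vectors $z_u$. Fix a node of degree $q$. The deviation $\langle\Sigma-I,\Pi\rangle$ is a quadratic form in each $z_u$.

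Restricting one argument to a $\frac1{4q}$-net of its sphere reduces the supremum of the absolute deviation by a factor of at most $(1-\frac1{2q})^{-1}$. Restricting all $q$ arguments thus loses a factor of at most $2$. The product of the nets can be chosen with at most $(9q)^M$ points, where $M$ is the sum of the dimensions of the branches. It suffices to have relative deviation at most $1/6$ at each of these points.

*Inner nodes.* At a fixed point, $\langle\Sigma,\Pi\rangle$ is distributed as $\chi_n^2/n$, so the failure probability is at most $2e^{-cn}$. If $q\ge3$, each branch has at most $K-q+1$ leaves, and $M\le qd^{K-q+1}$. If $q=2$, each branch has at least two leaves because the tree is branching, and $M\le2d^{K-2}$. In both cases $M\log(9q)\le C'd^{K-2}$, with $C'$ absolute.

*Leaves.* Here $\langle\Sigma,\Pi\rangle/d$ is distributed as $\chi_{nd}^2/(nd)$. The failure probability is at most $2e^{-cnd}$, and $M=d^{K-1}$.

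So for $n\ge Cd^{K-2}$, each node fails with probability at most $2e^{-cn/2}$. The condition at an inner node depends only on how its branches partition the leaves. Hence there are at most $4K$ distinct conditions, including those at the leaves. Since $n\geq C2^{K-2}$, a union bound finishes the proof. ∎

### A.3 Proof of Lemma 5

Carbery and Wright (2001) show that a nonzero polynomial $g$ of degree at most $k$ in Gaussian variables satisfies $\mathbb P(|g|\le t\|g\|_{L^2})\le Ckt^{1/k}$. Choose $c=c(K)$ such that
$$\mathbb P\big(|g|<c\|g\|_{L^2}\big)\le1/32\qquad\text{whenever }\deg g\le2K. \tag{9}$$

Each set $\{x:g_\theta(x)^2<t\}$ is defined by one polynomial inequality of degree at most $4K$ in the $m+1$ parameters $(\theta,t)$. These sets therefore have VC dimension at most $C(K)(m+1)$ (Goldberg and Jerrum, 1995).

Over a class of VC dimension $V$, the expected uniform deviation of empirical frequencies is $O(\sqrt{V/n})$ (Vershynin, 2018, Section 8.3). By Markov's inequality, the deviation is at most $1/32$ with probability $0.99$ once $n\geq C(m+1)$. Combine this with (9). ∎

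### A.4 Proof of Lemma 6

We use Mendelson's small-ball inequality, as stated by Tropp (2015a, Proposition 5.1). Let $\phi_i$ be i.i.d. random vectors and $\varepsilon_i$ independent random signs. For any set $\mathcal S$ and $\xi,t>0$, with probability at least $1-e^{-t^2/2}$,
$$\inf_{H\in\mathcal S}\Big(\sum_i\langle\phi_i,H\rangle^2\Big)^{1/2}\ge\xi\sqrt n\inf_{H\in\mathcal S}\mathbb P\big(|\langle\phi_1,H\rangle|\ge2\xi\big)-\frac2{\sqrt n}\,\mathbb E\sup_{H\in\mathcal S}\sum_i\varepsilon_i\langle\phi_i,H\rangle-\xi t .$$

Take $\phi_i=A_i\mathbf 1\{\|A_i\|_F^2\le4d^K\}$ and $\mathcal S=\{H:\|H\|_F=1,\ \|H_{e_0}\|_*\le R\}$. Let $\xi=c/2$, with $c$ from (9). By (9) and Markov's inequality, the probability in the first term is at least $1-\frac1{32}-\frac14\ge\frac12$.

The matrices $\varepsilon_i(\phi_i)_{e_0}$ are independent and centered, with spectral norm at most $2d^{K/2}\le2D_0$. Both of their second moment matrices have norm at most $D_0$. The matrix Bernstein inequality (Tropp, 2015b, Theorem 6.1.1) gives
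$$\mathbb E\Big\|\sum_i\varepsilon_i(\phi_i)_{e_0}\Big\|_2\le\sqrt{2nD_0\log(2D_0)}+\tfrac23D_0\log(2D_0)\le C\sqrt{nD_0\log d}.$$
So the second term is at most $2CR\sqrt{D_0\log d}$.

Take $t=\sqrt n/4$ and $R=c'\sqrt{n/(D_0\log d)}$ with $c'$ small. The lower bound is then positive, so $\mathcal S$ does not meet $\ker\mathcal A$. This is the claim. ∎

## Appendix B: Proof of Theorem 4

Take a network attaining $\omega(T^*)$ and rescale it so that all its tensors have equal norm. Comparing $\hat{\mathbf W}$ with this network and using AM–GM gives
$$\prod_v\|\hat W_v\|_F\le\Big(\frac1N\sum_v\|\hat W_v\|_F^2\Big)^{N/2}\le\omega(T^*).$$
Write $T=E(\hat{\mathbf W})$.

**Gaussian measurements.** Let $\|\cdot\|_\pi$ be the tensor nuclear norm, whose unit ball is the convex hull of the rank-one tensors of unit norm. For a branch matrix $X$, let $\nu(X)$ be the Euclidean norm of the vector of $\pi$-norms of its columns.

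At a leaf $v$ we have $\nu(X_{v\to u})=\|\hat W_v\|_F$. At an inner node, each column of $X_{v\to u}$ is a linear combination of tensor products of columns from the other branches. The coefficients form one slice of $\hat W_v$. The triangle inequality and Cauchy–Schwarz give
$$\nu(X_{v\to u})\le\|\hat W_v\|_F\prod_{u'\sim v,\ u'\ne u}\nu(X_{u'\to v}).$$
By induction, for any edge $e$,
$$\|T\|_\pi\le\nu(X_e)\,\nu(Y_e)\le\prod_v\|\hat W_v\|_F\le\omega(T^*).$$

The dual of $\|\cdot\|_\pi$ is the tensor spectral norm. For a standard Gaussian tensor its mean is at most $C\sqrt{Kd\log K}$ (Tomioka and Suzuki, 2014). Lemma 2 with $H=T-T^*$ and $s=1$ proves part 1.

**Product inputs.** Normalize $\omega(T^*)=1$ and contract all inner nodes into one tensor $G$. The Frobenius norm is submultiplicative under contraction. After rescaling, we may therefore write
$$T=(U_1\otimes\cdots\otimes U_K)G,\qquad\|G\|_F\le1,\quad\|U_k\|_F\le1 .$$

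Fix $\gamma\in(0,1)$. For $n\ge C(K,\gamma)d$, the following two events hold together with probability at least $0.9$.

- For every $k$, $\frac1n\sum_ix_i^k(x_i^k)^\top\preceq4I$. This is the standard bound for Gaussian sample covariances.
- For every tensor $T'$ whose leaf unfoldings have rank at most $\gamma^{-2}$, at least $15n/16$ samples satisfy $|\langle A_i,T'-T^*\rangle|\ge c\|T'-T^*\|_F$. This is Lemma 5 applied to the Tucker parametrization, which has at most $Kd\gamma^{-2}+\gamma^{-2K}$ parameters.

Split the singular value decomposition of $U_k$ as $U_k'+U_k''$, where $U_k'$ keeps the singular values above $\gamma$. Then $\operatorname{rank}U_k'\le\gamma^{-2}$ and $\|U_k''\|_2\le\gamma$. Put $T'=(U_1'\otimes\cdots\otimes U_K')G$. We have $T-T'=\sum_k\Delta_k$, where
$$\Delta_k=(U_1'\otimes\cdots\otimes U_{k-1}'\otimes U_k''\otimes U_{k+1}\otimes\cdots\otimes U_K)G,\qquad\|\Delta_k\|_F\le\gamma .$$

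Let $\mathcal I$ be the set of samples with $\|U_k^\top x_i^k\|^2\le16K$ for all $k$. The first event and Markov's inequality give $|\mathcal I|\ge3n/4$. Let $G_{(k)}$ be the unfolding of $G$ along its $k$th index. Since $\|U_l'^\top x\|\le\|U_l^\top x\|$ for all $l$ and $x$,
$$\frac1n\sum_{i\in\mathcal I}\langle A_i,\Delta_k\rangle^2\le(16K)^{K-1}\cdot\frac1n\sum_i\big\|(U_k''G_{(k)})^\top x_i^k\big\|^2\le4(16K)^{K-1}\gamma^2 .$$

Interpolation gives $\langle A_i,T'-T^*\rangle=-\sum_k\langle A_i,\Delta_k\rangle$. At least $n/2$ samples lie in $\mathcal I$ and satisfy the inequality of the second event. Hence $\|T'-T^*\|_F\le C(K)\gamma$, and so $\|T-T^*\|_F\le(C(K)+K)\gamma$. Choosing $\gamma$ small in terms of $K$ and $\epsilon$ proves part 2. ∎
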